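\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{On the last time an eigenvalue of a Hermitian L\'evy process fails to jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
Let $X$ be a L\'evy process of $d\times d$ complex Hermitian or real symmetric matrices, $d\geq2$, whose law is not carried by an affine hyperplane. No density or moment is assumed. Let $L$ be the supremum of the times at which $X$ jumps but one of its ordered eigenvalues does not. It is shown that $L$ is almost surely finite for every such process if and only if $d\geq3$ in the complex case, and if and only if $d\geq4$ in the real case. For complex processes with $d\geq3$ and rank one jumps, $\PP(L>T)=O(T^{-1/2})$. A compound Poisson example gives a lower bound of order $T^{5/2-d}$, so this estimate is optimal for $d=3$.
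\end{abstract}

\section{Introduction}

This paper treats a question on matrix L\'evy processes whose answer depends on counting integer points on algebraic varieties. For $d\geq2$, let $\HH_d^\beta$ be the space of $d\times d$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices. Let $X=\{X_t:t\geq0\}$ be a L\'evy process in $\HH_d^\beta$, with eigenvalues $\lambda_1(t)\geq\cdots\geq\lambda_d(t)$.

For matrix Brownian motion the eigenvalues form the diffusion found by Dyson \cite{Dy}. Processes with rank one jumps arise from the models of free infinitely divisible laws of Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD}; see also \cite{PPR}. P\'erez-Abreu and Rocha-Arteaga \cite{PR} studied the eigenvalues in the presence of jumps. Their main result \cite[Thm.~12]{PR} states that, if $X$ has absolutely continuous distributions, a rank one jump at which $X_t$ and $X_{t-}$ do not commute moves all $d$ eigenvalues.

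Our aim is to determine how much of this simultaneity survives without a density. We assume only that $X$ is \emph{nondegenerate}, that is, the law of $X_1$ is not carried by an affine hyperplane of $\HH_d^\beta$. This allows, for instance, compound Poisson processes on a lattice. Call a jump of $X$ at time $t$ \emph{partial} if $\Delta\lambda_i(t)=0$ for some $i$, and put
\[
L=\sup\{t>0:X\text{ has a partial jump at }t\},\qquad\sup\varnothing=0.
\]

The first result is a threshold in the size of the matrices, similar to P\'olya's for random walks:
\[
L<\infty\text{ a.s. for every nondegenerate }X\text{ in }\HH_d^\beta
\quad\Longleftrightarrow\quad\beta(d-1)\geq3.
\]
In this range all the eigenvalues eventually jump together, with no condition on rank or commutativity. Outside it there are counterexamples with rank one jumps. For real $3\times3$ matrices the counterexample has infinitely many noncommutative partial jumps.

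The second result concerns the waiting time. For $\beta=2$ and $d\geq3$, every nondegenerate process with rank one jumps satisfies $\PP(L>T)\leq CT^{-1/2}$. We construct such a process with $\PP(L>T)\geq cT^{5/2-d}$ for $T\geq1$. The two bounds agree when $d=3$.

The threshold is not explained by a count of dimensions. A jump $y$ can be partial only if $X_{t-}$ lies in the set $Z_y$ of matrices $A$ that share an eigenvalue with $A+y$. For $y$ of rank one this set has codimension $\beta$, whatever $d$ is. The codimension alone gives $\PP(X_t\in Z_y)=O(t^{-\beta/2})$, which is not integrable at infinity.

The closest work on such probabilities is that of Grebennikov and Kwan \cite{GK}, who reduce Littlewood--Offord problems for varieties to counting lattice points. We use their idea. For a nonlinear irreducible variety of codimension two and degree $k$, their Theorem 1.4 gives the decay exponent $3/2-1/(2k)$, up to logarithms. This is integrable, but the optimal rank one bound requires the exponent $3/2$. For hypersurfaces their Theorem 1.1 reaches the exponent $1-\varepsilon$, which is not enough for real matrices or for jumps of general rank. We obtain an exponent larger than $1$, uniformly in $y$, from Salberger's determinant method \cite{Sal} and a study of the factors and linear subspaces of $Z_y$.

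The paper is organized as follows. Section 2 contains the counting estimates and their transfer to L\'evy processes. Section 3 shows that they apply to the sets $Z_y$. Section 4 proves the upper bounds (Theorem \ref{upper}) and gives the counterexamples and lower bounds (Theorem \ref{lower}).

We write $\HH=\HH_d^\beta$. The notation $a\ll b$ means $a=O(b)$, and $|x|$ is the maximum norm of a vector $x$.

\section{Preliminaries on integer points and L\'evy processes}

\subsection{Integer points on algebraic sets}

The degree of a complex algebraic set $V\subset\CC^n$ is the sum of the degrees of its irreducible components. By B\'ezout's inequality, equations of bounded degree define a set of bounded degree. Let $\mathcal N(V,N)$ be the number of $x\in V\cap\ZZ^n$ with $|x|\leq N$. We use the following known facts. In all of them $N\geq1$, and the constants depend only on $n$, the degrees and $\varepsilon>0$.

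\begin{itemize}
\item[(F1)] $\mathcal N(V,N)\ll N^{\dim V}$. If $V$ is irreducible and not defined over $\mathbb Q$, its rational points lie in an algebraic subset of smaller dimension and bounded degree, namely its intersection with a conjugate. See \cite[Sec.~4.1]{CCDN}.

\item[(F2)] (Pila \cite{Pi}.) If $V$ is irreducible of dimension $m\geq1$ and degree $k$, then $\mathcal N(V,N)\ll N^{m-1+1/k+\varepsilon}$.

\item[(F3)] (Heath-Brown \cite{HB}; see also \cite[Thm.~2]{CCDN}.) An absolutely irreducible ternary integer form of degree $k$ has $O(N^{2/k+\varepsilon})$ primitive integer zeros with $|x|\leq N$.

\item[(F4)] (Salberger \cite{Sal}; see \cite[Thm.~1.2]{BV} with $q=1$.) Let $g\in\ZZ[x_1,x_2,x_3]$ be absolutely irreducible of degree $k$. All but $O(N^{2/\sqrt k+\varepsilon})$ of its integer zeros with $|x|\leq N$ lie on $O(N^{1/\sqrt k+\varepsilon})$ irreducible curves of degree $O(1)$ contained in $\{g=0\}$.

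\item[(F5)] (Castryck, Cluckers, Dittmann and Nguyen \cite[Thm.~4]{CCDN}.) If $n\geq3$ and $g\in\ZZ[x_1,\ldots,x_n]$ has an absolutely irreducible leading form of degree at least $5$, then $\mathcal N(\{g=0\},N)\ll N^{n-2}$.
\end{itemize}

Let $E$ be a real vector space of dimension $n$, and let $\gamma>0$. We call $Z\subset E$ \emph{$(K,\gamma)$-sparse} if
\[
\#\{x\in\ZZ^n:|x|\leq N,\ \phi(x)\in Z\}\leq KN^{n-\gamma}
\]
for all $N\geq1$ and all affine bijections $\phi:\RR^n\to E$. This amounts to a bound on the density function of \cite[Def.~3.6]{GK}. The property is preserved by affine bijections, in particular by translations. If $Z$ is nonempty it forces $K\geq1$.

\subsection{A bound for hypersurfaces}

A nonconstant real form $F$ on $E$, where $n\geq3$, is called \emph{admissible} if
\begin{itemize}
\item[(A1)] every nonconstant real factor of $F$ has degree at least $6$;
\item[(A2)] $F$ does not vanish identically on any linear subspace of $E$ of codimension two.
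\end{itemize}
Products of admissible forms are admissible.

What matters in the next result is that $23/11>2$. As in \cite{BHS} and \cite{Ma}, we slice by surfaces and treat lines separately. Savings of this type for hypersurfaces with smooth projective closure are due to Verzobio \cite{Ve}; here smoothness is not assumed.

\begin{proposition}\label{count}
Let $f$ be a real polynomial of degree $D$ on $E$ whose leading form $F$ is admissible. Then its zero set is $(K,23/11)$-sparse, with $K$ depending only on $n$ and $D$.
\end{proposition}

\begin{proof}
The hypothesis is invariant under affine bijections. It is therefore enough to count integer zeros in $E=\RR^n$, with constants depending only on $n$ and $D$.

\emph{Choice of slices.} Restrict the distinct absolutely irreducible factors of $F$ to $\{(x,Mx):x\in\CC^3\}$, where $M$ is an $(n-3)\times3$ matrix. By Bertini's theorem, for generic $M$ the restrictions are absolutely irreducible and pairwise nonproportional. Each failure is described by equations of bounded degree in $M$; for reducibility these come from Noether's forms \cite[Thm.~3.2.2]{CCDN}. So the bad matrices lie in the zero set of a nonzero polynomial of bounded degree, and some integer matrix with bounded entries is good.

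After a bounded unimodular change of variables we may take $M=0$. Put $F_0(x_1,x_2,x_3)=F(x_1,x_2,x_3,0,\ldots,0)$. A real factor of $F_0$ that is divisible by one of the restrictions is also divisible by its complex conjugate. Hence $F_0$ satisfies (A1). In particular it has no complex linear factor.

\emph{Points in a slice.} Fix integers $x_4,\ldots,x_n$ in $[-N,N]$. The resulting polynomial in three variables has leading form $F_0$, so its absolutely irreducible factors defined over $\mathbb Q$ have degree at least $6$. Apply (F4) to these factors and (F1) to the others, and put $\theta=1/\sqrt6$. Apart from $O(N^{2\theta+\varepsilon})$ points, the zeros in the slice lie on $O(N^{\theta+\varepsilon})$ irreducible curves of bounded degree contained in $\{f=0\}$.

By (F2), a curve that is not a line contributes $O(N^{1/2+\varepsilon})$ points. So does a line, unless it has a primitive integer direction $w$ with $|w|\leq N^{1/2}$. Leaving such lines aside and summing over the slices, we get
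\begin{equation}\label{slices}
O(N^{n-5/2+\theta+2\varepsilon})
\end{equation}
points.

\emph{Lines with a short direction.} The direction $w\in\ZZ^3\subset\ZZ^n$ of a remaining line satisfies $F_0(w)=0$. By (A1), (F1) and (F3) there are $O(N^{1/6+\varepsilon})$ such directions, the same for all slices. Fix one. All lines in this direction lie in
\[
V_w=\{x\in\CC^n:f(x+sw)=0\text{ for all }s\in\CC\}.
\]
This set has bounded degree, and each of its components is invariant under translation by $\CC w$.

A component of dimension $n-1$ would give a factor of $f$ invariant under these translations, and hence an invariant nonconstant factor of $F_0$. The latter is a form in two variables, so it has a linear factor. This has been excluded.

Components of dimension at most $n-3$ contribute $O(N^{n-3})$ points. So do the linear components of dimension $n-2$. Indeed, their real points form an affine subspace on whose direction space $F$ vanishes, and by (A2) this has dimension at most $n-3$. By (F2), every other component contributes $O(N^{n-5/2+\varepsilon})$.

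Since $1/6<\theta$, the sum over $w$ is also bounded by (\ref{slices}). Finally $5/2-\theta>23/11$, so a small fixed $\varepsilon$ gives the result.
\end{proof}

\subsection{L\'evy processes and algebraic sets}

The following is a version of the reduction in \cite{GK}, which is formulated there for Rademacher sums. For identically distributed steps there is a short direct proof.

\begin{proposition}\label{transfer}
Let $X$ be a nondegenerate L\'evy process in $E$ and let $\gamma>0$. There is a constant $C$ such that
\[
\PP(X_t\in Z)\leq CKt^{-\gamma/2},\qquad t\geq1,
\]
for every $(K,\gamma)$-sparse real algebraic set $Z\subset E$.
\end{proposition}

\begin{proof}
The class of sets is invariant under translation, so we may always condition on an independent summand. It is thus enough to treat a random walk $S_m$ with a nondegenerate step law $\mu$. We may assume that $Z$ is nonempty. Then $K\geq1$, and exponentially small errors are harmless. We use induction on $n$; when $n=0$ every sparse set is empty.

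Suppose first that $\mu$ is purely atomic. It has affinely independent atoms $a_0,\ldots,a_n$. Hence $\mu^{*n}$ dominates a positive multiple of the law $\mu_0$ of $na_0+\sum_i\epsilon_i(a_i-a_0)$, where the $\epsilon_i$ are independent and uniform on $\{0,1\}$. Group the steps in blocks of length $n$, and regard each block as drawn from $\mu_0$ with a fixed positive probability. For a small $c>0$, at least $k=\lceil cm\rceil$ blocks are so drawn, except with exponentially small probability.

The sum of $k$ such blocks is the image, under an affine bijection, of $n$ independent binomial variables with parameters $(k,1/2)$. Partition $\ZZ^n$ into cubes of side $N=\lceil\sqrt k\rceil$. The binomial law is unimodal with largest mass $O(1/N)$, so the maxima of the joint probability function over the cubes have sum $O(N^{-n})$. Each cube contains at most $KN^{n-\gamma}$ points that are mapped into a given translate of $Z$. The probability is therefore $O(KN^{-\gamma})$, as required.

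Suppose now that $\mu$ has a nonzero atomless part $\mu'$. Take a minimal real algebraic set $M$ with $\mu'(M)>0$, and let $\mu_0$ be the normalized restriction of $\mu'$ to $M$. By translating the steps, assume that $0\in M$. By minimality, a polynomial either vanishes on $M$ or is nonzero $\mu_0$-a.s.

Let $M_k$ be the real Zariski closure of the $k$-fold sum $M+\cdots+M$. A polynomial $f$ either vanishes on $M_k$ or is nonzero $\mu_0^{*k}$-a.s. To see this, start from $f(x_1+\cdots+x_k)\neq0$ with $x_i\in M$, and replace the $x_i$ one at a time by independent variables of law $\mu_0$. It follows that the increasing sets $M_k$ are irreducible, so they stabilize at a set $W=M_k=M_{2k}$. This algebraic set is closed under addition, and thus contains $\RR x$ whenever it contains $x$. So $W$ is a linear subspace. It is nonzero because $\mu_0$ has no atoms.

Except with exponentially small probability, at least $k$ steps are drawn from $\mu_0$. Their sum charges no proper algebraic subset of $W$. Conditioning on the other steps gives
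\[
\PP(S_m\in Z)\leq\PP(S_m+W\subset Z)+O(e^{-cm}).
\]
The cosets of $W$ contained in $Z$ form an algebraic subset of $E/W$. It is $(K,\gamma)$-sparse, as one sees by extending a lattice of $E/W$ by a basis of $W$. The projected walk is nondegenerate, and the induction hypothesis applies.
\end{proof}

For the small jumps we need a zero--one law of a known type, cf.\ \cite{RS}. The proof is the usual decoupling argument \cite{CTV}.

\begin{lemma}\label{zero}
Let $Y$ be a L\'evy process in a finite-dimensional real vector space $W$. Suppose that $\ell(Y_t)$ has no atoms for every $t>0$ and every nonzero linear form $\ell$. Then $\PP(f(Y_t)=0)=0$ for every $t>0$ and every nonzero polynomial $f$ on $W$.
\end{lemma}

\begin{proof}
We use induction on the degree, the case of constants being clear. Let $\xi,\eta,\eta'$ be independent copies of $Y_{t/2}$. By the Cauchy--Schwarz inequality,
\[
\PP(f(Y_t)=0)^2\leq\PP\big(f(\xi+\eta)=f(\xi+\eta')\big).
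\]
The periods of a nonconstant polynomial form a proper linear subspace, so $\eta-\eta'$ is a.s.\ not a period of $f$. Then $f(\cdot+\eta)-f(\cdot+\eta')$ is nonzero and has smaller degree than $f$. Hence the right side vanishes.
\end{proof}

\section{Matrices that keep an eigenvalue under a jump}

Throughout this section $\beta(d-1)\geq3$. Thus either $d\geq4$, or $d=3$ and $\beta=2$. Let $\mathbb U$ be the connected group $SO(d)$ if $\beta=1$, and $U(d)$ if $\beta=2$. The columns of $U\in\mathbb U$ are denoted by $v_1,\ldots,v_d$. For $\lambda\in\RR^d$ we put $\delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$.

For a nonzero $y\in\HH$ define
\[
p_A(z)=\det(zI-A),\qquad q_A(z)=\tr\big(y\operatorname{adj}(zI-A)\big),\qquad F_y(A)=\det q_A(A).
\]
Then $F_y(A)$ is the resultant of $p_A$ and $q_A$. It is a real form of degree $d(d-1)$ on $\HH$. If $A=U\diag(\lambda)U^*$, then
\begin{equation}\label{Fy}
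q_A(\lambda_j)=v_j^*yv_j\prod_{i\neq j}(\lambda_j-\lambda_i),\qquad
F_y(A)=\pm\,\delta(\lambda)^2\prod_{j=1}^d v_j^*yv_j.
\end{equation}
Each $v_j^*yv_j$ is a nonzero analytic function on $\mathbb U$, so $F_y\neq0$.

The set $Z_y$ of those $A\in\HH$ that share an eigenvalue with $A+y$ is the zero set of $\det p_{A+y}(A)$. Now $p_{A+y}=p_A-q_A$ up to terms of degree at most $d-2$ in $(z,A)$, and $p_A(A)=0$. Therefore $Z_y$ is defined by a real polynomial with leading form $\pm F_y$.

\subsection{Jumps of arbitrary rank}

\begin{lemma}\label{frame}
Let $F$ be a nonzero real form on $\HH$ such that
\[
F(U\diag(\lambda)U^*)=c(U)\,\delta(\lambda)^r,\qquad U\in\mathbb U,\ \lambda\in\RR^d,
\]
for some function $c$ and some integer $r\geq1$.

(a) Every nonconstant real factor $G$ of $F$ satisfies $G(U\diag(\lambda)U^*)=g(U)\delta(\lambda)^m$, with $g$ real and continuous and $m\geq1$.

(b) If $d\geq4$, then $F$ is admissible.
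\end{lemma}

\begin{proof}
(a) The function $c$ is analytic, so it is nonzero almost everywhere. When $c(U)\neq0$, the polynomial $\lambda\mapsto G(U\diag(\lambda)U^*)$ divides $\delta^r$. It is then a multiple of one of finitely many products $\pi(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)^{m_{ij}}$. One product occurs for a set of $U$ of positive measure. By analyticity and connectedness,
\[
G(U\diag(\lambda)U^*)=g(U)\pi(\lambda)\quad\text{for all }U\text{ and }\lambda.
\]
Every permutation of the $\lambda_i$ is realized by a signed permutation matrix in $\mathbb U$. Hence all the $m_{ij}$ are equal. They are positive because $G$ is a nonconstant form.

(b) By (a), each nonconstant real factor has degree at least $d(d-1)/2\geq6$. To prove (A2), let $V\subset\HH$ have codimension two, and let $V^\perp$ be its orthogonal complement for the product $\tr(AB)$.

Fix a nonzero $B\in V^\perp$ and indices $k\neq l$. We claim that the equations $v_k^*Bv_k=v_l^*Bv_l=0$ define a subset of codimension at least two in $\mathbb U$. The first equation confines $v_k$ to a proper algebraic subset of the unit sphere. Given $v_k$, the second does the same to $v_l$ in the sphere of $v_k^\perp$, unless the compression of $B$ to $v_k^\perp$ is zero. In that case $B=v_kw^*+wv_k^*$ for some $w$. Then $B$ has rank at most two and $v_k$ lies in its range, which is already a condition of codimension at least $\beta(d-2)\geq2$. This proves the claim.

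As $B$ runs over the unit circle of $V^\perp$ and $(k,l)$ over all pairs, these sets fill a semialgebraic set of positive codimension. Choose $U$ outside it with $c(U)\neq0$. Every nonzero vector of
\[
\mathcal D=\{(v_j^*Bv_j)_{j\leq d}:B\in V^\perp\}\subset\RR^d
\]
has at most one zero coordinate. Since $d\geq4$, no vector $e_i-e_j$ with $i\neq j$ belongs to $\mathcal D$. So $\mathcal D^\perp$ lies in none of the hyperplanes $\lambda_i=\lambda_j$, and it contains a vector $\lambda$ with $\delta(\lambda)\neq0$. The matrix $U\diag(\lambda)U^*$ lies in $V$, and $F$ does not vanish at it.
\end{proof}

\begin{proposition}\label{adm}
The form $F_y$ is admissible for every nonzero $y\in\HH$. Consequently $Z_y$ is $(K,23/11)$-sparse, with $K$ independent of $y$.
\end{proposition}

\begin{proof}
The second assertion follows from the first and Proposition \ref{count}. By (\ref{Fy}) and Lemma \ref{frame}(b), only the case $d=3$, $\beta=2$ remains.

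\emph{Condition} (A1). A nonconstant real factor of degree less than $6$ has $m=1$ in Lemma \ref{frame}(a). Then $g$ changes sign when $v_1$ and $v_2$ are exchanged. Moreover, $g(U)\neq0$ whenever $\prod_jv_j^*yv_j\neq0$.

Choose a unit vector $v_3$ with $v_3^*yv_3\notin\{0,\tr y\}$. Any unit vector will do if $y$ is scalar, and otherwise these values fill an interval. Let $w_1,w_2$ be an orthonormal basis of $v_3^\perp$ with $w_1^*yw_2=0$, and put
\[
v_1=\frac{w_1+e^{\mathrm is}w_2}{\sqrt2},\qquad v_2=\frac{w_1-e^{\mathrm is}w_2}{\sqrt2},\qquad0\leq s\leq\pi.
\]
Along this path $v_1^*yv_1=v_2^*yv_2=(\tr y-v_3^*yv_3)/2\neq0$, so $g$ does not vanish. But the path exchanges $v_1$ and $v_2$, a contradiction.

\emph{Condition} (A2). Suppose that $F_y$ vanishes on a subspace $V$ of dimension $7$. Regard $p_A$ and $q_A$, for $A\in V$, as polynomials in $z$ over the field of rational functions on $V$. Their resultant is zero. So either $q_A=0$ identically on $V$, or the cubic $p_A$ is reducible over this field.

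In the first case, expanding $q_A(z)/p_A(z)=\tr(y(zI-A)^{-1})$ at infinity gives $\tr y=0$ and $\tr(yA^2)=0$ for $A\in V$. Take a basis in which $y=\diag(y_1,y_2,y_3)$ with $y_1\geq y_2\geq y_3$. Then $y_1>0$ and $y_1+y_2=-y_3>0$. The form
\[
\tr(yA^2)=\sum_iy_iA_{ii}^2+\sum_{i<j}(y_i+y_j)|A_{ij}|^2
\]
is thus positive definite on the real three-dimensional subspace with coordinates $A_{11}$ and $A_{12}$. That subspace meets $V$ nontrivially, a contradiction.

In the second case $p_A$ has a root $\ell(A)$ that is a rational function on $V$. It is a polynomial because $p_A$ is monic, and it is linear because $|\ell(A)|\leq\|A\|$. So $V'=\ker\ell$ is a space of singular matrices of dimension at least $6$. The matrices of rank at most one form a set of dimension $5$, so $V'$ contains a matrix $A_0$ of rank two. In a suitable orthonormal basis write $A_0$ and an arbitrary $A\in V'$ as
\[
A_0=\begin{pmatrix}D&0\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}M&b\\b^*&h\end{pmatrix},
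\]
with $D$ invertible of size two. For small $s$, the identity $\det(A_0+sA)=0$ reads $sh=s^2b^*(D+sM)^{-1}b$. Hence $h=0$ and $b^*D^{-1}b=0$.

The vectors $b$ therefore form a totally isotropic subspace of a nondegenerate quadratic form on $\RR^4$, which has dimension at most two. Since $\dim V'\geq6$, this dimension is two, and $M$ can be chosen freely and independently of $b$. Taking $M=I$ and $b\neq0$ gives $\det A=-b^*b\neq0$, a contradiction.
\end{proof}

The next lemma will let us handle infinitely many small jumps with a single exceptional set.

\begin{lemma}\label{pencil}
Let $y\in\HH$ be nonscalar. Let $\mathcal R_y$ be the set of $A\in\HH$ for which $\det(zI-A-sy)$ is reducible in $\RR[z,s]$. Then some admissible form vanishes on $\mathcal R_y$. If $y$ has rank one, then $\mathcal R_y\subset Z_y$.
\end{lemma}

\begin{proof}
Let $E_k$ be the finite set of sums of $k$ eigenvalues of $y$, counted with multiplicity. Let $A=U\diag(\lambda)U^*\in\mathcal R_y$ have simple spectrum. The determinant has a factor that is monic in $z$ of degree $k$, with $1\leq k\leq d/2$. The sum $\sigma(s)$ of the roots of this factor is a polynomial in $s$, and $\sigma(s)/s$ is a sum of $k$ eigenvalues of $y+A/s$. Letting $s\to\infty$, we see that $\sigma$ is affine with slope in $E_k$. Differentiating the eigenvalues at $s=0$ gives
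\begin{equation}\label{slope}
\sum_{j\in S}v_j^*yv_j\in E_k\quad\text{for some }S\subset\{1,\ldots,d\}\text{ with }\#S=k.
\end{equation}

If $d=3$ then $k=1$, and we take $G=\prod_{\eta\in E_1}F_{y-\eta I}$. This form is admissible by Proposition \ref{adm}. If $d\geq4$ we take
\[
G(A)=\prod_{1\leq k\leq d/2}\ \prod_{\eta\in E_k}\ \prod_{\#S=k}\Big[\delta(\lambda)^2\Big(\sum_{j\in S}v_j^*yv_j-\eta\Big)\Big].
\]
By (\ref{Fy}), each bracket is a polynomial in the entries of $A$ and in $\lambda$. The product is symmetric in $\lambda$, so it is a real form in $A$. Since $y$ is not scalar, each sum over $S$ is a nonconstant analytic function on $\mathbb U$. Hence $G\neq0$, and $G$ is admissible by Lemma \ref{frame}(b).

In both cases $G$ vanishes when (\ref{slope}) holds, and also when $A$ has a repeated eigenvalue. So it vanishes on $\mathcal R_y$.

If $y$ has rank one, the determinant has degree one in $s$. When it is reducible, one factor does not depend on $s$. The roots of that factor are eigenvalues of both $A$ and $A+y$.
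\end{proof}

\subsection{Complex jumps of rank one}

\begin{proposition}\label{rankone}
Let $\beta=2$ and $d\geq3$. There is a constant $K$ such that $Z_y$ is $(K,3)$-sparse for every $y$ of rank one.
\end{proposition}

\begin{proof}
For $y=\pm uu^*$ we have $p_{A+y}=p_A-q_A$ exactly. By (\ref{Fy}), $Z_y$ is the set of matrices with an eigenvector orthogonal to $u$. After a unitary conjugation we may take $u=e_1$, and we write $Z=Z_y$ and $n=d^2$.

Consider the pairs formed by a complex line in $e_1^\perp$ and a Hermitian matrix preserving it. They make up a connected real analytic manifold of dimension $2(d-2)+1+(d-1)^2=n-2$, and $Z$ is its image. So the Zariski closure $\mathcal Z$ of $Z$ in $\HH\otimes\CC$ is an irreducible cone of dimension at most $n-2$. By (F1) we may assume that the dimension equals $n-2$.

We show that $\deg\mathcal Z\geq5$. Write
\begin{equation}\label{block}
A=\begin{pmatrix}a&b^*\\b&B\end{pmatrix},\qquad B\text{ of size }d-1.
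\end{equation}
Then $A\in Z$ if and only if $B$ has an eigenvector orthogonal to $b$, that is, if and only if $\kappa=\det(b,Bb,\ldots,B^{d-2}b)$ vanishes. Consider the real affine plane, parametrized by $\zeta\in\CC$, on which
\[
a=0,\qquad b=(1,\zeta,1,\ldots,1)^\top,\qquad
B=\begin{pmatrix}0&\zeta\\\bar\zeta&0\end{pmatrix}\oplus\diag(2,3,\ldots,d-2).
\]
For $d=3$ only the first two coordinates are present. Replacing the columns $B^kb$, $k\geq2$, by $B^{k-2}(B^2-\zeta\bar\zeta I)b$ gives
\[
\kappa=c\,(\bar\zeta-\zeta^3)\prod_{j=2}^{d-2}(j^2-\zeta\bar\zeta),\qquad c\neq0.
\]
Thus the five points $\zeta=0,\pm1,\pm\mathrm i$ lie in $Z$. On the complexified plane $\bar\zeta$ becomes an independent variable $\zeta'$. Both $\kappa$ and $\bar\kappa$ vanish on $\mathcal Z$, and near the five points these equations reduce to $\zeta'=\zeta^3$ and $\zeta=\zeta'^3$. This system has finitely many solutions. So a linear section of $\mathcal Z$ has five isolated points, and B\'ezout's inequality gives $\deg\mathcal Z\geq5$.

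Projection along a general vector maps $\mathcal Z$ onto an irreducible conical hypersurface of the same degree \cite[Lect.~18]{Ha}. Fix a nonzero polynomial $h$ such that every $w$ with $h(w)\neq0$ has this property and lies outside $\mathcal Z$.

Now let $\phi:\RR^n\to\HH$ be an affine bijection, and use linear coordinates on $\HH$ in which $\phi$ is a translation. The degree of $h$ does not depend on the coordinates. So there is an integer vector $w$ with $h(w)\neq0$ and with size bounded in terms of $d$. Choose an integer $(n-1)\times n$ matrix with bounded entries and kernel $\CC w$, and project by it.

The closed cone $\mathcal Z$ contains no line of direction $w$, so each fibre meets it in at most $\deg\mathcal Z$ points. The points to be counted are mapped to integer zeros, of size $O(N)$, of a translate of an absolutely irreducible form of degree $\deg\mathcal Z$ in $n-1$ variables. There are $O(N^{n-3})$ such zeros. This follows from (F5) if the translated hypersurface is defined over $\mathbb Q$, and from (F1) otherwise.
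\end{proof}

\section{The last partial jump of a Hermitian L\'evy process}

\subsection{Eventual simultaneity}

We can now prove the main result.

\begin{theorem}\label{upper}
Let $X$ be a nondegenerate L\'evy process in $\HH_d^\beta$, where $\beta(d-1)\geq3$.

(a) There is a constant $C$, depending on $X$, such that $\PP(L>T)\leq CT^{-1/22}$ for all $T\geq1$. In particular, almost surely every sufficiently late jump of $X$ is a jump of all $d$ eigenvalues.

(b) If $\beta=2$ and all jumps of $X$ have rank one, there is a constant $C$, depending on $X$, such that $\PP(L>T)\leq CT^{-1/2}$ for all $T\geq1$.
\end{theorem}

\begin{proof}
Put $\gamma=23/11$ in (a) and $\gamma=3$ in (b). We must prove that $\PP(L>T)\ll T^{1-\gamma/2}$.

Let $\mathcal A$ be the Gaussian covariance of $X$ and $\nu$ its L\'evy measure. The linear subspaces $W$ that contain the range of $\mathcal A$ and satisfy $\nu(\HH\setminus W)<\infty$ are closed under finite intersections. Let $W$ be the smallest one. By the L\'evy--It\^o decomposition,
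\[
X_t=Y_t+J_t+t\Psi.
\]
Here $Y$ is a L\'evy process in $W$, the process $J$ is an independent compound Poisson process with jumps outside $W$, and $\Psi\in\HH$.

By minimality, for each nonzero linear form $\ell$ on $W$ the process $\ell(Y)$ has a Gaussian part or an infinite L\'evy measure. So $\ell(Y_t)$ has no atoms for $t>0$ \cite[Thm.~27.4]{Sato}, and Lemma \ref{zero} applies to $Y$.

\emph{Jumps outside $W$.} A jump $y$ at time $t$ can be partial only if $X_{t-}\in Z_y$. By the compensation formula and Propositions \ref{transfer}, \ref{adm} and \ref{rankone}, the expected number of partial jumps outside $W$ after time $T$ is at most
\[
\int_T^\infty\!\int_{\HH\setminus W}\PP(X_t\in Z_y)\,\nu(\mathrm dy)\,\mathrm dt\ll T^{1-\gamma/2}.
\]

\emph{Jumps in $W$.} These may have infinite intensity, so the same estimate is not available. A scalar jump is never partial, and we may therefore assume that $\nu(W\setminus\RR I)>0$. Fix a nonscalar $y_0\in W$, chosen of rank one in case (b). By Lemma \ref{pencil} and Propositions \ref{count} and \ref{rankone}, the set $\mathcal R_{y_0}$ lies in a $(K,\gamma)$-sparse algebraic set $Q$. Put
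\[
\Sigma=\{A\in\HH:A+W\subset Q\}.
\]
This is an algebraic subset of $Q$, invariant under translation by $W$. We claim that
\begin{equation}\label{coset}
y\in W\setminus\{0\}\ \text{ and }\ A+W\subset Z_y\quad\Longrightarrow\quad A\in\Sigma.
\end{equation}

To prove this, consider $P(z,w)=\det(zI-A-w)$ as a real polynomial on $\RR\times W$. The resultant in $z$ of $P(z,w)$ and $P(z,w+y)$ vanishes identically, so they have a common factor. If $P$ were irreducible they would be equal, since both are monic in $z$. Then all the matrices $A+ky$, $k\in\ZZ$, would have the same spectrum, which is impossible because their norms are unbounded. So $P$ is a product of two factors that are monic of positive degree in $z$. Restricting to the line $w+\RR y_0$ gives $A+w\in\mathcal R_{y_0}$ for every $w\in W$. This proves (\ref{coset}).

Fix $t>0$ and $y\in W\setminus\{0\}$, and condition on $J_t$. If $J_t+t\Psi\notin\Sigma$, then by (\ref{coset}) the event $X_t\in Z_y$ confines $Y_t$ to a proper algebraic subset of $W$. Lemma \ref{zero} gives $\PP(X_t\in Z_y\setminus\Sigma)=0$. By the compensation formula, almost surely every partial jump in $W$ occurs with $X_{t-}\in\Sigma$.

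If $\nu(\HH\setminus W)=0$, nondegeneracy gives $W=\HH$. Then $\Sigma$ is empty and we are done. Otherwise $J$ has infinitely many jumps. The condition $X_{t-}\in\Sigma$ is equivalent to $J_{t-}+t\Psi\in\Sigma$. On an interval $(\tau',\tau]$ between consecutive jumps of $J$, with time $0$ counted as the first endpoint, this is an algebraic condition on $t$. It holds either at finitely many times or on the whole interval.

The times of the first kind form a countable set determined by $J$. Almost surely $Y$ jumps at none of them. Hence a partial jump in $W$ after time $T$ forces $X_{\tau-}\in\Sigma$ at some jump time $\tau>T$ of $J$. By the compensation formula and Proposition \ref{transfer}, this event has probability at most
\[
\nu(\HH\setminus W)\int_T^\infty\PP(X_t\in Q)\,\mathrm dt\ll T^{1-\gamma/2}.
\]
Adding the two bounds completes the proof.
\end{proof}

\subsection{Counterexamples and lower bounds}

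One family of processes shows the limits of both parts of Theorem \ref{upper}. It is obtained from \cite[Ex.~7]{PR} by replacing the uniform law on the sphere with a law on finitely many vectors.

\begin{example}\label{ex}
Let $\mathcal V$ consist of the vectors $e_j$ and $e_j+\omega e_l$, where $j<l$ and $\omega^{2\beta}=1$. Let $u_1,u_2,\ldots$ be independent and uniform on $\mathcal V$, and let $\Pi$ be an independent Poisson process of rate one. Define
\[
X_t=\sum_{k=1}^{\Pi(t)}u_ku_k^*.
\]
The jumps have rank one. They generate the lattice $\Lambda$ of all matrices in $\HH_d^\beta$ with entries in $\ZZ[\mathrm i]$, so $X$ is nondegenerate. Moreover $\mathbb EX_t=t\mu I$ for some $\mu>0$.
\end{example}

We call a jump at time $t$ \emph{noncommutative} if $X_t$ and $X_{t-}$ do not commute.

\begin{theorem}\label{lower}
Let $X$ be the process of Example \ref{ex}.

(a) If $d=2$, or if $d=3$ and $\beta=1$, then $L=\infty$ almost surely. In the latter case there are almost surely infinitely many noncommutative partial jumps.

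(b) If $\beta=2$ and $d\geq3$, there is $c>0$ such that, for all $T\geq1$,
\[
\PP(X\text{ has a noncommutative partial jump after time }T)\geq cT^{5/2-d}.
\]
In particular, for $d=3$ we have $cT^{-1/2}\leq\PP(L>T)\leq CT^{-1/2}$.
\end{theorem}

\begin{proof}
In the notation (\ref{block}), let $\Gamma$ be the set of $A\in\Lambda$ such that $b\neq0$ and $B$ has a repeated eigenvalue. If $\lambda_i(B)=\lambda_{i+1}(B)$, Cauchy's interlacing theorem gives $\lambda_{i+1}(A)=\lambda_i(B)$, whatever the value of $a$. Hence the jump $e_1e_1^*$ from a point of $\Gamma$ is partial. It is noncommutative because $b\neq0$. At each visit to $\Gamma$, this is the next jump with probability $1/\#\mathcal V$.

(a) We observe $X$ at its jump times. A centered lattice walk with bounded steps is recurrent in dimensions one and two, and a genuinely four-dimensional walk is transient \cite{Sp}.

Let $d=3$ and $\beta=1$. The planar walk $(X_{22}-X_{33},X_{23})$ returns to zero infinitely often, and at those times $B$ is scalar. The walk obtained by appending the coordinates $(X_{12},X_{13})$ returns to zero only finitely often. So $\Gamma$ is visited infinitely often, and the conditional Borel--Cantelli lemma gives the assertion.

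Let $d=2$. The entry $X_{12}$ returns to zero infinitely often. Each time, with probability at least $1/\#\mathcal V$, the next jump adds one to a largest diagonal entry and changes nothing else. Such a jump leaves $\lambda_2$ unchanged, and we conclude in the same way.

(b) We first show that, for large $N$, the set $\Gamma$ has at least $cN^{d^2-2d+3}$ elements of norm $O(N)$. Take
\[
B=jI+MM^*.
\]
Here $j\in\ZZ$ with $|j|\leq N$, and $M$ is a $(d-1)\times(d-3)$ matrix over $\ZZ[\mathrm i]$ whose entries have real and imaginary parts of absolute value at most $\sqrt N$. For $d=3$ this means $B=jI$. The least eigenvalue of $B$ is $j$, and it is repeated.

For $d\geq4$, the proportion of matrices $M$ that have a left inverse over $\ZZ[\mathrm i]$ tends to $\prod_{k=3}^{d-1}\zeta_{\mathbb Q(\mathrm i)}(k)^{-1}>0$, where $\zeta_{\mathbb Q(\mathrm i)}$ is the Dedekind zeta function \cite[Thm.~13]{MW}. We keep only these. If $M'M'^*=MM^*$, then $M'=MU$ with $U$ unitary, and the left inverse shows that $U$ has entries in $\ZZ[\mathrm i]$. There are only finitely many such $U$. We thus obtain at least $cN^{1+(d-1)(d-3)}$ different blocks $B$. There are at least $cN^{2d-1}$ choices of $a$ and $b\neq0$ of size at most $N$, and the count follows.

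By the local limit theorem for lattice walks, $\PP(X_t=A)\geq ct^{-d^2/2}$ for large $t$, uniformly over $A\in\Lambda$ within distance $O(\sqrt t)$ of $t\mu I$. The set $\Gamma$ is invariant under adding integer multiples of $I$. Taking $N=\sqrt t$ gives $\PP(X_t\in\Gamma)\geq ct^{3/2-d}$ for large $t$. Hence
\begin{equation}\label{occ}
\int_T^\infty\PP(X_t\in\Gamma)\,\mathrm dt\geq cT^{5/2-d},\qquad T\geq1.
\end{equation}

On the other hand $\Gamma\subset Z_{e_1e_1^*}$, so Propositions \ref{transfer} and \ref{rankone} give
\[
R:=\sup_{A\in\HH}\int_0^\infty\PP(A+X_t\in\Gamma)\,\mathrm dt<\infty.
\]
Let $\tau$ be the first time $t\geq T$ at which $X_t\in\Gamma$. By the strong Markov property, the left side of (\ref{occ}) is at most $R\,\PP(\tau<\infty)$. On $\{\tau<\infty\}$ the next jump is $e_1e_1^*$ with probability $1/\#\mathcal V$. This proves the lower bound. The upper bound for $d=3$ is Theorem \ref{upper}(b).
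\end{proof}

\begin{remark}
(a) The proof of Theorem \ref{upper} uses only that a partial jump $y$ is nonscalar and starts from $Z_y$. So, under the same hypotheses, $X_t$ and $X_{t-}$ almost surely have disjoint spectra at every sufficiently late nonscalar jump. This is the counterpart of \cite[Prop.~10]{PR} for processes without a density.

(b) For no $d\geq2$ can nondegeneracy be weakened to the requirement that the jumps have no common nontrivial invariant subspace. In Example \ref{ex}, keep only the vectors $e_j$ and $e_j+\omega e_{j+1}$. That requirement then holds, while $X$ is tridiagonal and $X_{12}$ returns to zero infinitely often. At those times $X=a\oplus B$, and one of the jumps $e_1e_1^*$ and $e_2e_2^*$ leaves $\lambda_d$ unchanged. Hence $L=\infty$ almost surely.

(c) We do not claim that the exponent $1/22$ is optimal. For nondegenerate complex processes with rank one jumps and $d\geq3$, Theorems \ref{upper} and \ref{lower} place the best universal tail exponent of $L$ between $1/2$ and $d-5/2$. We have determined it only for $d=3$.
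\end{remark}

\begin{thebibliography}{99}

\bibitem{BG} F. Benaych-Georges, Classical and free infinitely divisible distributions and random matrices. \emph{Ann. Probab.} 33 (2005).

\bibitem{BHS} T. D. Browning, D. R. Heath-Brown and P. Salberger, Counting rational points on algebraic varieties. \emph{Duke Math. J.} 132 (2006).

\bibitem{BV} T. Browning and M. Verzobio, Counting integer points on affine surfaces with a side condition. arXiv:2408.11453.

\bibitem{CD} T. Cabanal-Duvillard, A matrix representation of the Bercovici--Pata bijection. \emph{Electron. J. Probab.} 10 (2005).

\bibitem{CCDN} W. Castryck, R. Cluckers, P. Dittmann and K. H. Nguyen, The dimension growth conjecture, polynomial in the degree and without logarithmic factors. \emph{Algebra Number Theory} 14 (2020). arXiv:1904.13109.

\bibitem{CTV} K. Costello, T. Tao and V. Vu, Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135 (2006).

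\bibitem{Dy} F. J. Dyson, A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} 3 (1962).

\bibitem{GK} A. Grebennikov and M. Kwan, Geometric Littlewood--Offord problems via lattice point counting. arXiv:2505.24699.

\bibitem{Ha} J. Harris, \emph{Algebraic Geometry: A First Course}. Springer, 1992.

\bibitem{HB} D. R. Heath-Brown, The density of rational points on curves and surfaces. \emph{Ann. of Math.} 155 (2002).

\bibitem{Ma} O. Marmon, The density of integral points on hypersurfaces of degree at least four. arXiv:0808.2910.

\bibitem{MW} G. Micheli and V. Weger, On rectangular unimodular matrices over the ring of algebraic integers. arXiv:1803.08785.

\bibitem{PPR} J.-L. P\'erez, V. P\'erez-Abreu and A. Rocha-Arteaga, Hermitian functional representation of free L\'evy processes. arXiv:1511.03362.

\bibitem{PR} V. P\'erez-Abreu and A. Rocha-Arteaga, On the process of the eigenvalues of a Hermitian L\'evy process. arXiv:1505.05125.

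\bibitem{Pi} J. Pila, Density of integral and rational points on varieties. \emph{Ast\'erisque} 228 (1995).

\bibitem{RS} J. Rosi\'nski and G. Samorodnitsky, Symmetrization and concentration inequalities for multilinear forms with applications to zero-one laws for L\'evy chaos. \emph{Ann. Probab.} 24 (1996).

\bibitem{Sal} P. Salberger, Counting rational points on projective varieties. \emph{Proc. London Math. Soc.} 126 (2023).

\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Sp} F. Spitzer, \emph{Principles of Random Walk}, 2nd ed. Springer, 1976.

\bibitem{Ve} M. Verzobio, Counting rational points on smooth hypersurfaces with high degree. arXiv:2503.19451.

\end{thebibliography}

\end{document}
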